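# Rotation Angles That Generate Conjugate Directions under Every Cyclic Pattern

Claude

*Autonomous unpublished manuscript*

## Abstract

A technique of Powell improves a set of search directions for a positive definite quadratic by alternately normalizing them and applying an orthogonal transformation. Nazareth's Algorithm C uses plane rotations through ±π/4, taken in a cyclic pattern. Nazareth proved convergence to mutual conjugacy for a restricted class of patterns, and left open whether every pattern converges when all rotations are positive.

We show that the answer is no, already in six variables. We then replace π/4 by an arbitrary fixed angle θ in (0, π/2). Our main result is that, in exact arithmetic, the directions become conjugate in every dimension, for every cyclic pattern and from every start if and only if cot θ is **not an algebraic integer**. Thus 60° always succeeds, while 45° and 30° do not.

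When cot θ is an algebraic integer and the dimension n is large, some pattern of positive rotations fails from almost every start. Its cycling configurations have codimension O(n) among the n(n−1)/2 parameters, and this order is the least possible. We also prove a non-convergence that Nazareth inferred from a computer run, and show that every angle is exponentially slow in n for some pattern and start.

# Chapter 1

## 1.1 Introduction

Let A be the positive definite Hessian of a quadratic in n variables. Let the columns of D be linearly independent search directions of unit length in the A-norm. Then $G=D^TAD$ belongs to the set $\mathcal G$ of positive definite symmetric matrices with unit diagonal. The directions are mutually conjugate when $G=I$.

An iteration of Powell's technique [3, 4] postmultiplies D by an orthogonal matrix $\Omega_k$ and normalizes the columns again. The normalization needs only function values. In terms of G the iteration is

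$$G_k=\mathcal N(\Omega_k^TG_{k-1}\Omega_k),\qquad \mathcal N(B)_{ij}=b_{ij}/\sqrt{b_{ii}b_{jj}}. \tag{1.1a}$$

By *convergence* we mean $G_k\to I$.

Fix $0<\theta<\pi/2$ and write $c=\cos\theta$, $s=\sin\theta$. For $p<q$, the *positive rotation* $U_{pq}$ agrees with I except in rows and columns p and q, where it is

$$\begin{pmatrix}c&s\\-s&c\end{pmatrix}.$$

A *cyclic pattern* is an ordering of the $N=n(n-1)/2$ pairs of indices, and one pass through it is a *sweep*.

**Algorithm C(θ).** Run through a cyclic pattern repeatedly. When the current pair is (p,q), apply (1.1a) with $\Omega_k=U_{pq}$ or $U_{pq}^T$.

The *positive policy* always takes $U_{pq}$. The case θ = π/4 is Nazareth's Algorithm C [1, 2]. As in that algorithm, a pair is revised even if it is already conjugate.

## 1.2 Earlier Work and Questions to be Discussed

Nazareth [1, Theorem 8.1] proved that Algorithm C converges, with any signs, for a recursively defined class of patterns. He also gave a four-variable example that cycles, related to examples of Hansen [5] for the Jacobi process. That example has two special features. Its signs change from one sweep to the next, and every current pair is already conjugate.

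Three questions remain from his discussion.

a) Does the positive policy converge for every cyclic pattern [1, 7.4.2]?

b) Can convergence fail when no current pair is ever conjugate, as his computations suggest [1, 7.3]?

c) For which classes of transformations does convergence follow merely from attending to all directions [1, 5.3]?

For the Jacobi process, wider classes of convergent patterns have since been found (see Hari and Begović Kovač [7]), and all patterns converge when n = 4 [8]. There the angles depend on the matrix. Shah and Detherage [9, 10] prove convergence of pairwise orthogonalization when the pairs are random. Neither line of work settles these questions, and we know of no published answer to them.

## 1.3 Overview

We answer a) and b), and we answer c) for plane rotations in cyclic patterns.

Chapter 2 collects the basic relations. Chapter 3 shows that a periodic policy converges either from every start or from almost none. Chapter 4 gives the examples that settle a) and b).

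Chapters 5 and 6 prove the two halves of the main result. If cot θ is not an algebraic integer, Algorithm C(θ) converges linearly for all patterns and all signs (Theorem 5.1). If it is one, then for large n some pattern of positive rotations preserves an arbitrary lack of conjugacy among all but a bounded number of directions, provided those few start conjugate to all the others (Theorem 6.1).

Chapter 7 discusses the rate of convergence and sets of angles.

# Chapter 2. Basic Relations

## 2.1 Terminology

Vectors $e_i$ are coordinate **row** vectors, and $\|\cdot\|$ is the Euclidean or Frobenius norm. Postmultiplying a row vector by $U_{pq}$ has the effect

$$(v_p,v_q)\mapsto(cv_p-sv_q,\; sv_p+cv_q). \tag{2.1a}$$

A *word* is a finite list of unordered pairs of indices. Its *product* is the product of the corresponding positive rotations, in that order. A word is *simple* if no pair occurs twice.

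The *pivot* $a_k$ is the entry of $G_{k-1}$ at the current pair $(p_k,q_k)$. We write $\mathcal Z$ for the N-dimensional space of symmetric matrices with zero diagonal. "Almost every start" refers to Lebesgue measure on the open convex subset $\mathcal G$ of $I+\mathcal Z$.

## 2.2 The Determinant

The diagonal entries of $\Omega_k^TG_{k-1}\Omega_k$ sum to n, and normalization divides the determinant by their product. Hence $\det G_k\ge\det G_{k-1}$, with equality exactly when those entries all equal 1. This is Powell's observation [4].

The sets $\{G\in\mathcal G:\det G\ge\varepsilon\}$ are compact, and $\det G\le1$ with equality only at I. Therefore

$$\Delta(G_0)=\lim_k\det G_k$$

exists, and convergence is equivalent to $\Delta(G_0)=1$.

In Algorithm C(θ) the two altered diagonal entries are $1\pm a_k\sin2\theta$. Thus

$$\det G_k=\det G_{k-1}/(1-a_k^2\sin^22\theta). \tag{2.2a}$$

## 2.3 The Cycling Space

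Put $Q_0=I$ and $Q_k=\Omega_1\cdots\Omega_k$. The *cycling space* is

$$L=\{E\in\mathcal Z:\ Q_k^TEQ_k\in\mathcal Z\text{ for all }k\}.$$

If $G_0-I\in L$, normalization never changes anything and the determinant never increases.

For Algorithm C(θ), define linear forms on $\mathcal Z$ by

$$\ell_k(E)=(Q_{k-1}^TEQ_{k-1})_{p_kq_k}. \tag{2.3a}$$

The idea of studying a sweep through linear maps with prescribed angles is due to Henrici and Zimmermann [6].

**Lemma 2.1.** For Algorithm C(θ), L is the common kernel of the forms $\ell_k$, and $\dim L\le N-(n-1)$.

*Proof.* If $Q_{k-1}^TEQ_{k-1}$ has zero diagonal, the next rotation creates the diagonal entries $\pm\ell_k(E)\sin2\theta$. This gives the first assertion by induction.

Now add the pairs of the first sweep, one at a time, as edges of a graph. The matrix $Q_{k-1}$ is block diagonal with respect to the components formed so far. So when pair k joins two components X and Y, $\ell_k$ is a nonzero form in the entries indexed by $X\times Y$. This happens n−1 times, with disjoint sets of entries. □

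# Chapter 3. Periodic Policies

A cycling example occupies a set of measure zero, so one might hope that a perturbation would restore convergence. The next theorem shows that it almost never does.

**Theorem 3.1.** Let $\Omega_1,\Omega_2,\ldots$ be any periodic sequence of orthogonal matrices.

(i) If $L=\{0\}$, the iteration (1.1a) converges from every start.

(ii) If $L\ne\{0\}$, the convergent starts form a relatively closed subset of $\mathcal G$ of measure zero.

(iii) If $P_L$ is the orthogonal projector of $\mathcal Z$ onto L, then as $E\to0$,

$$\Delta(I+E)=1-\tfrac12\|P_LE\|^2+O(\|E\|^3).$$

The plan is to show that the cycling configurations attract nearby orbits geometrically, and to deduce that Δ is analytic. The attraction argument is akin to those for alternating projections on manifolds [11, 12].

*Proof.* The subspaces defined by the first k conditions on L decrease with k, so they stabilize. Choose a multiple T of the period such that the conditions with $k\le T$ define L. By periodicity, $\rho(E)=Q_T^TEQ_T$ maps L isometrically onto itself.

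Let F be the real analytic map $G_0\mapsto G_T$, and put $M=(I+L)\cap\mathcal G$. On M we have $F(I+x)=I+\rho(x)$.

**1. Limit points.** By 2.2, $\det F(G)=\det G$ exactly when $G\in M$. Each orbit of F lies in a compact set, and each of its limit points satisfies this equality. So all limit points lie in M, which proves (i).

**2. The derivative on M.** For $G=X^TX$ with X square, define on $\mathcal Z$

$$\|E\|_G=\min\{\|Y\|:\ X^TY+Y^TX=E\}.$$

This is the Bures–Wasserstein norm. It comes from an inner product, does not depend on the choice of X, and varies continuously with G. We claim that

$$\|F'(G)E\|_{F(G)}<\|E\|_G\qquad(G\in M,\ E\in\mathcal Z\setminus L). \tag{3.1a}$$

To see this, lift (1.1a) to the map that postmultiplies X by $\Omega_k$ and scales the columns to unit Euclidean length. For $G\in M$ the lifted orbit is $XQ_k$. The derivative of step k postmultiplies Y by $\Omega_k$, then removes from each column its component along the corresponding column of $XQ_k$.

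Start with the minimizing Y. After T steps we have a matrix representing $F'(G)E$. Its norm is smaller than $\|Y\|$ unless nothing was ever removed. In that case $Q_k^TX^TYQ_k$ has zero diagonal for all $k\le T$, so $E\in L$. This proves (3.1a).

**3. Analyticity.** Write $G=I+x+y$, with $x\in L$ and y in the orthogonal complement $L^\perp$ of L in $\mathcal Z$. Similarly write $F(G)=I+x'+y'$. For $0<\varepsilon\le1$, the set

$$C=\{x\in L:\ I+x\in\mathcal G,\ \det(I+x)\ge\varepsilon\}$$

is compact and invariant under ρ. The map F extends holomorphically to a complex neighborhood of $I+C$, where

$$x'=\rho(x)+O(\|y\|),\qquad y'=B(x)y+O(\|y\|^2),$$

with $B(x)$ linear.

Put $|y|_x=\min_{l\in L}\|y+l\|_{I+x}$. Applying (3.1a) to the minimizing $y+l$ gives $|B(x)y|_{\rho(x)}<|y|_x$ for $x\in C$ and $y\ne0$. Extend $|y|_x$ to complex y as a Hermitian norm, and to complex x by using the real part of x.

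By compactness and continuity there are $\mu<1$ and $K>0$ such that, on a complex neighborhood of $I+C$,

$$|y'|_{x'}\le\mu|y|_x,\qquad \|x'-\rho(x)\|\le K|y|_x,\qquad |\det F(G)-\det G|\le K|y|_x. \tag{3.1b}$$

The last bound holds because the difference vanishes when y = 0. The first two bounds show that

$$\operatorname{dist}(x,C)+K|y|_x/(1-\mu)$$

does not increase under F. The set where this quantity is below a small positive constant is therefore an invariant complex neighborhood of $I+C$. On it, $\det F^j$ converges uniformly by (3.1b), so its limit is holomorphic.

Given any $G_0\in\mathcal G$, take $\varepsilon=\det G_0$. By part 1, some $F^j(G_0)$ lies in this neighborhood. Since $\Delta=\Delta\circ F^j$, the function Δ is real analytic near $G_0$, and hence throughout $\mathcal G$.

If $L\neq\{0\}$, then $\Delta=\det<1$ on the nonempty set $M\setminus\{I\}$. A nonzero real analytic function on a connected open set vanishes only on a closed null set. Applied to $1-\Delta$, this proves (ii).

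**4. Expansion at I.** Take $C=\{0\}$. We have $\|E\|_I=\|E\|/2$. Thus $F'(I)$ does not increase the Frobenius norm, and it maps L isometrically onto L. It therefore maps $L^\perp$ into $L^\perp$, whence

$$x'=\rho(x)+O\big((\|x\|+\|y\|)\|y\|\big).$$

Along the orbit of $I+E$, x remains $O(\|E\|)$ and y decays geometrically. Summing the errors shows that $\|x\|$ tends to $\|P_LE\|+O(\|E\|^2)$. Since $\det(I+x)=1-\frac12\|x\|^2+O(\|x\|^3)$, (iii) follows. □

# Chapter 4. Cycling in Algorithm C

In this chapter θ = π/4.

## 4.1 The Positive Policy

**Theorem 4.1.** For n = 6, the positive policy fails to converge from almost every start under the pattern

$$\begin{aligned}&(3,4),\ (1,3),(2,4),(1,4),(2,3),\\&(1,2),\ (1,5),(2,6),(1,6),(2,5),\\&(5,6),\ (3,5),(4,6),(3,6),(4,5).\end{aligned}$$

*Proof.* Put $f_1=e_1+e_2$, $f_2=e_3+e_4$ and $f_3=e_5+e_6$. Follow $v=f_1$ and $w=f_3$ through a sweep, using (2.1a). The first pair in each line meets neither support. The other four pairs act as follows.

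- In the first line they carry v to $f_2$, using only indices 1, 2, 3, 4.
- In the second they carry w to $-f_1$, using only 1, 2, 5, 6.
- In the third they carry v from $f_2$ to $f_3$, using only 3, 4, 5, 6.

The two supports are disjoint at all times. Hence $E=v^Tw+w^Tv$ keeps a zero diagonal, and a sweep carries it to −E. So $E\in L$, and Theorem 3.1(ii) applies. □

## 4.2 Failure When No Current Pair Is Conjugate

Nazareth's four-variable example repeats the sequence

$$U_{23}U_{14}\;U_{13}U_{24}\;U_{12}U_{34}\;U_{23}^TU_{14}\;U_{13}U_{24}^T\;U_{12}^TU_{34}. \tag{4.2a}$$

Consider positive definite starts with

$$g_{12}=g_{34}=0,\quad g_{13}=m+e,\quad g_{24}=m-e,\quad g_{14}=g_{23}=\delta. \tag{4.2b}$$

He showed that when $e=\delta=0$ every pivot is zero and G returns after twelve iterations [1, 7.1]. By Theorem 3.1, (4.2a) therefore fails from almost every start. The behaviour he observed numerically for small nonzero e and δ [1, Table 7.1] can be established exactly.

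**Theorem 4.2.** If $m>0$ and $e\delta\ne0$ in (4.2b), then under (4.2a) no pivot is ever zero and $G_k$ does not converge to I.

*Proof.* Let $d_1,\dots,d_4$ be the directions. Revising (2,3) and (1,4) with any signs produces, up to sign and order,

$$u_\pm=\frac{d_1\pm d_4}{\sqrt{2(1\pm\delta)}},\qquad w_\pm=\frac{d_3\pm d_2}{\sqrt{2(1\pm\delta)}}.$$

Their inner products are $u_\pm^TAw_\pm=m/(1\pm\delta)$ and $u_\pm^TAw_\mp=e/\sqrt{1-\delta^2}$. In the order $(u_-,u_+,w_-,w_+)$ they again satisfy (4.2b), with

$$m'=\frac m{1-\delta^2},\qquad e'=\frac{m\delta}{1-\delta^2},\qquad \delta'=\frac e{\sqrt{1-\delta^2}}. \tag{4.2c}$$

In this new labelling the next two pairs are either (2,3), (1,4) or (1,3), (2,4). Which case occurs depends only on (4.2a), and not on m, e or δ. All pivots vanish when $e=\delta=0$, so it is always the first case.

Thus (4.2c) describes every pair of iterations. The numbers e and δ remain nonzero, and m never decreases. □

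# Chapter 5. Convergence for All Cyclic Patterns

**Theorem 5.1.** Suppose cot θ is not an algebraic integer. For every n and every $G_0\in\mathcal G$ there are constants $K$ and $\mu<1$ such that Algorithm C(θ) satisfies

$$\|G_k-I\|\le K\mu^k$$

for every cyclic pattern and every choice of signs. The pattern may change from sweep to sweep.

If θ were zero, the forms (2.3a) would simply read off the entries of E. Our hypothesis makes θ behave like zero modulo a suitable prime. Reduction modulo a prime is a classical way to exclude identities among rotations; compare [14].

**Lemma 5.1.** Under this hypothesis, the forms $\ell_1,\dots,\ell_N$ of any sweep are linearly independent.

*Proof.* Put $t=\tan\theta$. An equation $1=tf(t)$, with f an integer polynomial, would give a monic integer equation for $1/t$. So t is not a unit of $\mathbb Z[t]$, and it lies in a maximal ideal.

The ring $\mathbb Z[t,\sec\theta]$ is integral over $\mathbb Z[t]$, since $\sec^2\theta=1+t^2$. By the lying-over theorem it has a homomorphism φ into a field with $\varphi(t)=0$. Then $\varphi(\sec\theta)=\pm1$, so φ extends to $\mathbb Z[t,\sec\theta,c]$, with $\varphi(c)=\pm1$ and $\varphi(s)=0$.

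Under φ, each $Q_k$ becomes a diagonal matrix of signs, and $\ell_k$ becomes $E\mapsto\pm E_{p_kq_k}$. The coefficient matrix of the N forms therefore becomes a signed permutation matrix. Its determinant has nonzero image, and so is nonzero. □

*Proof of Theorem 5.1.* Consider one sweep, starting at G, and number its iterations from 1. We have $\Omega_k^TG_{k-1}\Omega_k=\Lambda G_k\Lambda$, where Λ is diagonal with entries within $|a_k|$ of 1. Since $\|G_k\|\le n$, normalization changes the matrix by at most $3n|a_k|$. Consequently

$$|a_k-\ell_k(G-I)|\le3n\sum_{j<k}|a_j|.$$

There are finitely many possible sweeps. Lemma 5.1 therefore gives a constant $K_1$, depending only on n and θ, with

$$\|G-I\|^2\le K_1\sum_{k=1}^N a_k^2.$$

Put $\Phi(G)=-\log\det G$. By (2.2a), the sweep reduces Φ by at least $\sin^22\theta\sum a_k^2$. In terms of eigenvalues, $\Phi=\sum(\lambda_i-1-\log\lambda_i)$. On the compact set $\det G\ge\det G_0$, this lies between two positive multiples of $\|G-I\|^2$. Each sweep thus reduces Φ by a fixed factor. □

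# Chapter 6. Cycling for the Remaining Angles

For a set H of indices, let $\mathcal Z(H)$ consist of the matrices in $\mathcal Z$ whose rows indexed by H vanish.

**Theorem 6.1.** Suppose cot θ is an algebraic integer. There is a constant $h=h(\theta)$ with the following property. For every $n\ge h+2$ there are a cyclic pattern, a set H of at most h indices, and a signed permutation matrix Π acting on the other indices, such that a sweep of the positive policy gives

$$G_N=\Pi^TG_0\Pi\qquad\text{whenever }G_0-I\in\mathcal Z(H).$$

In particular $\dim L\ge N-hn$, and the policy fails from almost every start.

The proof has three stages. We first use the arithmetic hypothesis to imitate elementary integer operations by rotations. We then build a simple word that moves one coordinate vector exactly onto another. Finally we use such words to move the nonzero entries of $G-I$ out of the way of each remaining pair.

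Products of one fixed rotation are known to be dense under broad conditions (see Bouland and Aaronson [13]). Here we need exact equality, with no pair repeated.

## 6.1 Exact Transfer

Only the order of the indices matters in a word, so in this section we allow real numbers as indices. Call 0, 2, 4, 5 the *main* indices. *Auxiliary* indices will be drawn from $(1,2)\cup(3,4)\cup(5,6)$.

**Lemma 6.1.** There is a simple word, with product V, such that:

(i) each pair consists of a main and an auxiliary index;

(ii) no auxiliary index is paired with both 4 and 5;

(iii) $e_0V=\gamma(e_4-e_5)+z$, where γ is a scalar and z is supported on auxiliary indices.

*Proof.* We follow a row vector v, starting from $e_0$. An auxiliary index not yet used carries the entry zero. Pairing a main index p with a new auxiliary index therefore multiplies $v_p$ by c. Call this *damping* p.

Let p and q be distinct main indices with $\{p,q\}\ne\{4,5\}$, and take a new auxiliary index u. Perform the following steps.

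1. Damp q.
2. Use the pair {p,u}, and then the pair {u,q}.
3. Damp p once, and each of the other two main indices twice.

By (2.1a), $v_q$ becomes $c^2v_q\pm s^2v_p$, and every other main entry is multiplied by $c^2$. The sign is plus exactly when u lies between p and q. Both signs are available.

Put $\tau=\tan^2\theta$ and $T_{pq}(\alpha)=I+\alpha e_p^Te_q$. Up to a common scalar, we have applied $T_{pq}(\pm\tau)$ to the main entries. Any product of these matrices can be realized in this way, respecting (i) and (ii). Let Γ be the group they generate.

Consider either triple {0,2,4} or {0,2,5}. Let R be the set of α such that $T_{pq}(\alpha)\in\Gamma$ for all distinct p, q in the triple. It is an additive group containing τ. It is closed under multiplication because, for distinct p, q, j,

$$T_{pj}(\alpha)T_{jq}(\beta)T_{pj}(-\alpha)T_{jq}(-\beta)=T_{pq}(\alpha\beta).$$

Since $1/\tau$ is an algebraic integer, 1 is an integer combination of positive powers of τ. Hence $1\in R$. The product $T_{04}(1)T_{05}(-1)T_{40}(-1)$ thus belongs to Γ, and it maps $e_0$ to $e_4-e_5$. □

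Next we undo this word in a mirror image, which uses different pairs.

**Lemma 6.2.** There is an integer $r=r(\theta)$ with the following property. Given indices $z_1<\dots<z_r$ and distinct indices a, b outside $[z_1,z_r]$, some simple word on these r+2 indices has a product W with $e_aW=\pm e_b$.

*Proof.* Adjoin the indices 1 and 3. Let σ exchange 0 with 1, 2 with 3, and 4 with 5, and fix the auxiliary indices. Follow the word of Lemma 6.1 by its reversal, with σ applied to every index of the reversal. The combined word is simple by (i) and (ii).

Define an orthogonal involution J by $e_pJ=-e_{\sigma p}$ for $p=0,\dots,5$, and $e_uJ=e_u$ for auxiliary u. No auxiliary index lies between p and σp, and changing the sign of one coordinate of a plane rotation inverts it. Thus

$$JU_{\{p,u\}}^{-1}J=U_{\{\sigma p,u\}}.$$

The combined product is therefore $W=VJV^{-1}J$. By (iii), J fixes $e_0V$. Hence $e_0W=e_0J=-e_1$.

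The pair {0,1} is not used, and all other indices exceed 1. Relabelling proves the lemma when a and b both lie below $z_1$. Moving either of them above $z_r$ inverts every rotation involving it. This only conjugates W by a diagonal matrix of signs. □

We call such a word a *transfer from a to b*, with *helpers* $z_1,\dots,z_r$.

**Corollary.** Let $a\notin H$, and let b and the helpers lie in H. During the transfer, every $E\in\mathcal Z(H)$ keeps a zero diagonal. At the end, row and column a have moved to position b, up to sign, and the result lies in $\mathcal Z((H\setminus\{b\})\cup\{a\})$.

*Proof.* The principal submatrix on the r+2 indices is zero and remains zero. Every other row, restricted to these indices, is a multiple of $e_a$. □

## 6.2 Arranging the Transfers

A rotation with both indices in H leaves every member of $\mathcal Z(H)$ unchanged. We therefore want H to travel until it has contained every pair, without using any pair in two transfers. The next lemma supplies the route. It resembles the sequences of radius k of Jaromczyk and Lonc [15], with an added bound on repetitions.

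**Lemma 6.3.** Let $m\ge2$ and $K\ge2m$. A set of K elements has a cyclic sequence of m-element subsets $B_i$ such that each pair of elements lies in some $B_i$, and in at most $28m^2$ of the unions $B_i\cup B_{i+1}$.

*Proof.* Choose a prime P with $K\le P\le2K$. Choose a map f from $\mathbb Z_P$ onto the given set that is at most two-to-one. For $1\le d<P$ and $0\le j<P$, put

$$C_{d,j}=\{jd,(j+1)d,\dots,(j+2m-1)d\}.$$

Its image has at least m elements. Let $B_{d,j}$ consist of m of them, including $f(jd)$ and $f((j+1)d)$. Order these sets lexicographically. Every ordered pair of distinct residues has the form $(jd,(j+1)d)$, so every pair of elements is covered.

Fix two distinct residues. Their positions in a progression $C_{d,j}\cup C_{d,j+1}$ determine d and j. So at most $2m(2m+1)$ such unions contain both.

The other unions are $C_{d,P-1}\cup C_{d',0}$, where d′ follows d cyclically. One of our two residues is nonzero, and its position among these 4m terms determines d. This allows at most 4m further unions.

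The total is at most $7m^2$, and each pair of elements has at most four pairs of preimages. □

*Proof of Theorem 6.1.* Put

$$m=3r+1,\qquad g=28m^4,\qquad h=2mg.$$

Divide the indices into $K=\lfloor n/g\rfloor$ *groups* of g consecutive indices, with fewer than g left over. Number each group by $\mathbb Z_g$, and apply Lemma 6.3 to the set of groups.

The moving set H always contains the leftover indices. Initially it also contains the groups of $B_1$, so it has at most h elements.

**1. Exchanges.** Pass from $B_i$ to $B_{i+1}$ by at most m *exchanges*. Each brings one group X into H and removes one group Y, staying within $B_i\cup B_{i+1}$. The other 3r groups in H fall into the three intervals determined by X and Y. Choose r of them in the same interval to supply helpers.

Give each of these r+2 groups a shift in $\mathbb Z_g$. For each $\alpha\in\mathbb Z_g$, take from each group the index numbered α plus its shift. On those indices, perform a transfer from the member of X to the member of Y. These g transfers have disjoint index sets, and together they accomplish the exchange.

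**2. No pair is repeated.** No transfer uses a pair within one group. The pairs an exchange can use between two groups are determined by the difference of their shifts, and distinct differences give disjoint sets of pairs.

Two groups take part together in at most $28m^3$ exchanges. If the shifts are chosen one at a time, each must therefore avoid at most $28m^3(r+1)<g$ values. So the transfers over the whole route can be made to form a simple word.

**3. The other pairs.** Every pair of indices lies in H at one of the stages $B_i$. Insert each unused pair once, at such a stage. We now have a cyclic pattern.

By the Corollary, every E in the initial space $\mathcal Z(H)$ keeps a zero diagonal throughout the sweep. At the end, H has returned to its initial value, and E has undergone a fixed signed permutation of the other indices. Thus $\mathcal Z(H)\subset L$, and

$$\dim L\ge\binom{n-h}{2}\ge\max(1,\,N-hn).$$

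Theorem 3.1(ii) completes the proof. □

**Remark.** By Lemma 2.1, the codimension O(n) cannot be improved in order. Theorem 3.1(iii) gives it a direct meaning. For a unit $E\in\mathcal Z$, the fraction of the initial defect $1-\det(I+tE)$ that survives forever tends to $\|P_LE\|^2$ as $t\to0$. Its mean over the unit sphere is $\dim L/N$. For our pattern this is at least $1-2h/(n-1)$, and for no pattern does it exceed $1-2/n$.

# Chapter 7. Discussion of Particular Angles and Rate of Convergence

## 7.1 Particular Angles

Call θ *safe* if cot θ is not an algebraic integer. If $\tan\theta=a/b$ in lowest terms, θ is safe exactly when $a\ne1$. The rotation with $c=4/5$ and $s=3/5$ is an example.

Now let $\theta=\pi a/b$ in lowest terms, and put $\zeta=e^{2i\theta}$. Then

$$\cot\theta=i\left(1+\frac2{\zeta-1}\right).$$

The algebraic integer $\zeta-1$ is a unit unless b is a power of a prime p. In that case it is a non-unit dividing p. Hence θ is safe exactly when b is a power of an odd prime. The safe acute angles of a whole number of degrees are

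$$20^\circ,\ 36^\circ,\ 40^\circ,\ 60^\circ,\ 72^\circ,\ 80^\circ.$$

The angle 45°, which gives the greatest gain in a single iteration (2.2a), is not among them.

## 7.2 Rate of Convergence

No choice of angle strengthens Theorem 5.1 to a bound polynomial in n. The reason is that every angle admits approximate transfers.

**Theorem 7.1.** Fix $0<\theta<\pi/2$. For all sufficiently large n there is a cyclic pattern for which the positive policy, started at $G_0=I+\frac12(e_1^Te_2+e_2^Te_1)$, has

$$\lambda_{\min}(G_k)\le\tfrac34\qquad\text{for all }k\le\tfrac15(\sec\theta)^{n/9-1}.$$

*Proof.* Put $r=\lfloor(n-4)/6\rfloor$. For distinct $a,b\le4$ and helpers $z_i>4$, consider the word

$$(a,z_1),\dots,(a,z_r),(b,z_r),\dots,(b,z_1).$$

Its product is $W=VJV^{-1}J$, where V is the product of the first half, and J exchanges $e_a$ with $-e_b$ and fixes the other coordinates. Since $\|e_aVJ-e_aV\|=\sqrt2c^r$, we have $\|e_aW+e_b\|=\sqrt2c^r$. So there is an orthogonal matrix O, acting on these indices, with $e_aWO=-e_b$ and $\|O-I\|\le2c^r$.

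Use six such words, with disjoint sets of helpers, to move the nonzero off-diagonal entry through the positions

$$12,\ 13,\ 14,\ 34,\ 24,\ 23,\ 12.$$

Insert every unused pair at a stage where it is disjoint from the position. This gives a cyclic pattern.

Write $G_0=X_0^TX_0$, and let $X_k$ be the lifted orbit of Chapter 3. Let $X_k^*$ result from the same rotations, with the correction O applied at the end of each of these words. As in the Corollary to Lemma 6.2, $X_k^*$ has unit columns. Its singular values are those of $X_0$, so

$$\|X_{k-1}^*\Omega_k-X_k^*\|\le\eta:=3c^r.$$

Suppose a vector is at distance $z<1$ from a unit vector. The angle between them is at most $\arcsin z$. After normalization their squared distance is therefore at most $2-2\sqrt{1-z^2}\le z^2+z^4$.

Put $\varepsilon_k=\|X_k-X_k^*\|$. Summing over columns gives, as long as $\varepsilon_{k-1}+\eta<1$,

$$\varepsilon_k\le(\varepsilon_{k-1}+\eta)+(\varepsilon_{k-1}+\eta)^3.$$

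By induction, $\varepsilon_k\le2k\eta\le\eta^{1/3}$ for $k\le\frac12\eta^{-2/3}$. This range includes the one stated, since $r\ge(n-9)/6$. The least singular value of $X_k$ is then at most $\sqrt{1/2}+\eta^{1/3}$, which is below $\sqrt{3/4}$ for large n. □

## 7.3 Sets of Angles

The main result extends to any nonempty compact set $\Theta\subset(0,\pi/2)$ of permitted angles. Let R consist of the integer combinations of nonempty products of the numbers $\tan^2\theta$, $\theta\in\Theta$. Then all cyclic patterns converge, in all dimensions and for all choices of angles and signs, if and only if $1\notin R$.

If $1\notin R$, then R is a proper ideal of $\mathbb Z+R$. All the tangents and secants are integral over this ring, so the proof of Lemma 5.1 applies. Compactness replaces finiteness in the proof of Theorem 5.1. If $1\in R$, the proof of Lemma 6.1 applies with several angles. The rest of Chapter 6 then gives a failing pattern with one positive angle attached to each pair.

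Our results concern the directions, in exact arithmetic, and not the estimates of the minimum. We have not tried to make h(θ) small, and we do not know whether six is the least dimension in which the positive policy fails for θ = π/4.

# References

[1] Nazareth, L. (1973). *I. Unified Approach to Unconstrained Minimization. II. Generation of Conjugate Directions for Unconstrained Minimization without Derivatives*, Ph.D. thesis, Lawrence Berkeley Laboratory.

[2] Nazareth, L. (1976). "Generation of conjugate directions for unconstrained minimization without derivatives," Math. Comp. 30, 115–131.

[3] Powell, M.J.D. (1964). "An efficient method for finding the minimum of a function of several variables without calculating derivatives," Comput. J. 7, 155–162.

[4] Powell, M.J.D. (1972). "Unconstrained minimization algorithms without computation of derivatives," Harwell Report HL72/1713.

[5] Hansen, E.R. (1963). "On cyclic Jacobi methods," J. Soc. Indust. Appl. Math. 11, 448–459.

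[6] Henrici, P. and Zimmermann, K. (1968). "An estimate for the norms of certain cyclic Jacobi operators," Linear Algebra Appl. 1, 489–501.

[7] Hari, V. and Begović Kovač, E. (2016). "Convergence of the cyclic and quasi-cyclic block Jacobi methods," arXiv:1604.05825.

[8] Begović Kovač, E. and Hari, V. (2017). "Jacobi method for symmetric 4×4 matrices converges for every cyclic pivot strategy," arXiv:1701.02387.

[9] Shah, R. and Detherage, I. (2024). "A Kaczmarz-inspired method for orthogonalization," arXiv:2411.16101.

[10] Detherage, I. and Shah, R. (2025). "Matrix factorizations with uniformly random pivoting," arXiv:2505.02023.

[11] Lewis, A.S. and Malick, J. (2008). "Alternating projections on manifolds," Math. Oper. Res. 33, 216–234.

[12] Andersson, F. and Carlsson, M. (2011). "Alternating projections on non-tangential manifolds," arXiv:1107.4055.

[13] Bouland, A. and Aaronson, S. (2013). "Generation of universal linear optics by any beamsplitter," arXiv:1310.6718.

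[14] Świerczkowski, S. (1958). "On a free group of rotations of the Euclidean space," Indag. Math. 20, 376–378.

[15] Jaromczyk, J.W. and Lonc, Z. (2004). "Sequences of radius k: how to fetch many huge objects into small memory for pairwise computations," Proc. ISAAC 2004, Springer.
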